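# Online Item Cold-Start Handling via Optimal Design: The Exact Tradeoff between Waiting, Budget and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A collaborative filtering recommender can model a new item by asking $B$ users to rate it, and choosing these users is an A-optimal design problem. Anava et al. asked what can be done when users arrive one at a time and must be accepted or rejected on the spot. They also asked how accuracy trades off against the length of the reviewing period. We answer both questions for arbitrary users arriving in random order, with asymptotically exact constants.

Let $d$ be the number of item parameters. Suppose that the publisher sees $(1+w)n$ users and is compared with the best $B$ among the first $n$, and put $\eta=\min\{1,w+1/d\}$. The best competitive ratio attainable with high probability is asymptotically $1/\eta$, once the budget exceeds a threshold of about $d\ln(1/\eta)+O(d)$. Below this threshold no finite ratio is possible. Without waiting, the ratio is thus $d$ and the threshold is $d\ln d$. Matching the offline optimum requires a reviewing period twice as long, and then a budget of $O(d)$ suffices.

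## 1 Introduction

Collaborative filtering describes an item by the ratings it has received, so it has nothing to say about an item that nobody has rated. When no content information is available, the remedy is to buy some ratings. Anava, Golan, Golbandi, Karnin, Lempel, Rokhlenko and Somekh [3] showed that, under a latent factor model, the best $B$ raters are those that minimize the trace of the inverse information matrix.

Their publisher sees the whole pool of available users before choosing. A publisher who recruits raters among the visitors of a website does not. She learns that a user is available when that user shows up, and must decide before the user leaves. She can gather more candidates by keeping the review open, but meanwhile the item is getting old. This online problem, and the tradeoff between a good set of raters and a short review, were left open in [3].

We study the problem in the secretary model: the pool is arbitrary and unknown, and its order is uniformly random. Nothing is assumed about the lengths, directions or conditioning of the users' vectors.

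The remainder of this section describes the results and earlier work. Section 2 defines the problem. Section 3 gives the algorithm and its analysis, and Section 4 gives the matching lower bounds. Section 5 concludes. The lemmas of Section 3 are proved in the appendix.

### 1.1 Informal Statement of Results

We compare the estimation error of an online publisher with that of the best $B$ users among the first $n$ arrivals, chosen in hindsight. The publisher may wait for $wn$ further arrivals, where $0\le w\le1$. Everything is governed by the single number
$$\eta=\min\{1,\;w+1/d\}.$$
Fix $\varepsilon>0$ and let $d$ be large. Our contributions are as follows.

1. With a budget $B\ge(1+\varepsilon)d\ln(1/\eta)+O_\varepsilon(d)$, an online algorithm is within a factor $(1+\varepsilon)/\eta$ of the optimum with probability $1-\varepsilon$, on every pool (Theorem 3).
2. The factor $1/\eta$ is optimal, including its leading constant, however large the budget is (Theorem 9).
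3. With a budget $B\le(1-\varepsilon)d\ln(1/\eta)-O_\varepsilon(d)$, no algorithm attains any finite factor, even with probability $\varepsilon$ (Theorem 10).

| Extra waiting $w$ | Optimal ratio | Budget threshold |
|---|---|---|
| $0$ | $d$ | $d\ln d$ |
| $1/d\ll w\ll1$ | $1/w$ | $d\ln(1/w)$ |
| $1$ | $1$ | $\Theta(d)$ |

The lower bounds hold regardless of running time. They come from the fact that a few very reliable raters can jointly determine which of the other users are useful, while any smaller group reveals nothing about it. Until the last of them arrives, the publisher can only spread her budget over all directions, which yields the term $1/d$. Afterwards she can recruit the right users for as long as she waits, which yields the term $w$. The algorithm shows that there is no further obstruction.

### 1.2 Related Work

***Offline optimal design.*** The guarantee of [3] for backward greedy selection assumes diagonal information matrices. Guarantees for general vectors were obtained by greedy removal [4], regret minimization [2], proportional volume sampling [16] and local search [15]. A budget of order $d/\varepsilon$ now suffices for a $(1+\varepsilon)$-approximation. All these methods need the whole pool in advance.

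***Sequential selection of experiments.*** The closest works select design points from an i.i.d. stream. Riquelme, Johari and Zhang [18] analyze a threshold rule for subgaussian vectors. Pronzato and Wang [17] select a fixed fraction of a stream drawn from a fixed regular distribution, and prove convergence to the optimal design as the stream grows. Theorem 9 shows that no such guarantee holds uniformly over pools. The online D-optimal design problem of [21] is different, as it concerns the regret of repeated fractional allocations. We know of no earlier competitive ratio for irrevocable A-optimal selection from an arbitrary pool.

***Online row sampling.*** Selecting vectors by leverage, and counting the selections with a log-determinant, are standard techniques [7, 20]. The leave-one-out bounds that we use go back to [5, 6]. Bounds on the number of selected rows in this literature depend on the stream length or the condition number. For two-sided spectral approximation, a factor $\log n$ is necessary even in random order [10]. Our budget has neither dependence. The fact that a D-optimal design dominates every other design up to a factor $d$ is due to Kiefer and Wolfowitz [13]; see also [11].

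***Secretary problems.*** For $d=1$ our problem is the multiple-choice secretary problem [14]. Online convex programming [1] gives additive guarantees for Lipschitz objectives, which do not cover the inverse trace. From Kesselheim et al. [12] we take the idea of re-solving a scaled relaxation at each arrival and analyzing it backwards in time. The lower bounds use polynomial secret sharing [19, 9], and a mixture of uniform distributions of the kind described by Ferguson [8].

## 2 Preliminaries and Model

### 2.1 The Latent Factor Model

As in [3], user $u$ gives the new item $i$ the rating
$$r_{ui}=\mu+b_u+b_i+Q_i^\top P_u+\varepsilon_{ui}.$$
The noise terms are independent, with mean zero and known variances $\sigma_u^2$. Only $(b_i,Q_i)\in\mathbb R^d$ is unknown. Put $v_u=(1,P_u)/\sigma_u$, and choose coordinates in which the population used for evaluation is isotropic. For a set $S$ of users and for weights $x\geq 0$, write
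$$X_S=\sum_{u\in S}v_uv_u^\top,\qquad X(x)=\sum_u x_uv_uv_u^\top .$$
The expected mean squared error of generalized least squares is a fixed noise floor plus
$$f(X_S)=\operatorname{tr}(X_S^{-1}),$$
see [3]. We set $f=\infty$ on singular matrices. As in [3], our ratios concern the error above the floor.

### 2.2 Problem Definition

The integers $d\le B\le n\le N\le2n$ are known. An adversary fixes a pool of $N$ vectors in $\mathbb R^d$, which then arrive in uniformly random order. An online algorithm sees each vector and irrevocably selects or rejects it. It ends with a set $S$ of at most $B$ users. The benchmark is the random variable
$$\mathrm{OPT}=\min\{f(X_T):\ |T|\le B,\ T\text{ lies among the first }n\text{ arrivals}\}.$$
Throughout, $w=N/n-1$ and $\eta=\min\{1,w+1/d\}$. A longer stream can simply be cut after $2n$ arrivals.

Arbitrary vectors do arise in the model. Rotations and sign changes preserve $f$, and they bring any finite family of nonzero vectors to the form $(1,P_u)/\sigma_u$. A zero vector stands for a user whose rating carries no information.

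### 2.3 Notation

The matrices in this subsection are positive semidefinite. The *precision* $\varphi=1/f$ is monotone, concave and homogeneous of degree one. By Cauchy–Schwarz, for $H\succ0$,
$$\varphi(A)\le\varphi(H)^2\operatorname{tr}(H^{-2}A).\tag{1}$$

The *leverage* of a vector is
$$\ell(v\,|\,G)=\sup_{\zeta>0}v^\top(G+\zeta I)^{-1}v .$$
It is the least $c\in[0,\infty]$ such that $vv^\top\preceq cG$.

The *effective dimension* of $A$ relative to $G$ is
$$h(A,G)=\lim_{\zeta\downarrow0}\operatorname{tr}\big(A(A+G+\zeta I)^{-1}\big).$$
It increases with $A$, decreases with $G$, and is unchanged when both are scaled by the same factor. Moreover,
$$h(A,G)+h(G,A)\le d,\qquad \sum_ux_u\,\ell(v_u\,|\,G+X(x))=h(X(x),G).\tag{2}$$

Finally, the *volume gap* is
$$\Delta(R\,|\,G)=\sup_{\zeta>0}\ln\frac{\det(G+R+\zeta I)}{\det(G+\zeta I)}.$$
It decreases with $G$. We have $\Delta(cG|G)\le d\ln(1+c)$, and $\Delta(cR|G)\le\Delta(R|G)+d\ln c$ for $c\ge1$.

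## 3 Algorithms and Analysis

The algorithm first *screens* the stream, so that almost all later users have small leverage. Such users can then be selected at random according to fractional designs. A D-optimal design *hedges* over all directions and secures a $1/d$ share of the optimal precision. During the waiting period an A-optimal design *replicates* the optimum and secures a further share $w$.

### 3.1 Threshold Selection

The rule $\mathrm{Greedy}(\lambda)$ maintains a matrix $G$. It selects an arriving vector $v$ if and only if $\ell(v|G)>\lambda$, and then adds $vv^\top$ to $G$. Every processed vector therefore has leverage at most $\max\{\lambda,1\}$ with respect to the final matrix.

Suppose that the rule runs on $s$ consecutive positions of the stream, makes $k$ selections and ends with $G$. Then the vector $v$ at any later position satisfies
$$\Pr[\ell(v|G)>\lambda]\le \mathbb E[k]/s.\tag{3}$$
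Indeed, the matrix only grows, and at each of the $s$ steps the arriving vector is exchangeable with $v$ given the past.

The first lemma counts the selections by comparison with any reference matrix $R$.

**Lemma 1.** *Let $\mathrm{Greedy}(\lambda)$, started from $G$, make $k$ selections from a finite sequence. Let $R\succeq0$. Mark some of the vectors, $u_1,\dots,u_M$ in order of arrival, so that every unmarked $v$ has $\ell(v|R)\le\kappa$. Put $\tau_i=\ell\big(u_i\,|\,R+\sum_{j\le i}u_ju_j^\top\big)\le1$.*

*(a) We have*
$$\Big(\frac{\lambda}{1+\lambda}-\kappa\Big)k\le\sum_i\tau_i+\frac{\Delta(R|G)}{\max\{1,\ln(1+\lambda)\}}.$$

*(b) Suppose that the marked vectors are a fixed family in uniformly random order. Put $m=h(\sum_iu_iu_i^\top,R)$ and $\nu=d+m\ln(1+M/d)$. Then $\sum_i\tau_i\le\nu+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\nu$.*

Started from zero, the rule may select on the order of $d\ln(n/d)$ users. The next lemma removes this dependence on $n$.

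**Lemma 2 (warm-up).** *For every $n_0\ge0$ there is an online procedure that sees the first $n_0$ users and selects $k_0$ of them, with information matrix $G_0$. There is also a matrix $R\succeq0$, determined by these $n_0$ users, such that*
$$\mathbb E[k_0]=O(d),\qquad \mathbb E\,\Delta(R|G_0)=O(d),\qquad \Pr[\ell(v|R)>1]=O\Big(\frac d{n_0+1}\Big),$$
*where $v$ is the vector at any later position. The implied constants are absolute.*

In words, $O(d)$ irrevocable choices capture, up to a constant factor per dimension, the volume of an ellipsoid that contains nearly the whole pool.

### 3.2 The Online Algorithm

Let $\alpha>0$ be small, with $1/\alpha$ an integer. Put
$$B'=\frac B{1+\varepsilon/2},\quad \delta=\alpha^4,\quad s=\lceil\alpha^3n\rceil,\quad n_0=\lfloor\alpha^2\eta n/2\rfloor,\quad n_1=n_0+s,\quad n_2=n_0+2s.$$
Let $n^+=n+n_0/\alpha$ if $w\ge1/d$, and $n^+=n$ otherwise. In both cases $n\le n^+\le n+\alpha wn$.

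**Algorithm 1 (Screen, Hedge, Replicate).** Stop as soon as $B$ users have been selected.

1. On positions $1,\dots,n_0$, run the warm-up and obtain $G_0$.
2. On positions $(n_0,n_1]$, run $\mathrm{Greedy}(1/\alpha)$ from $G_0$ and obtain $G_1$.
3. On positions $(n_1,n_2]$, run $\mathrm{Greedy}(\delta)$ from $G_1$ and obtain $G_2$.
4. Call a later user *heavy* if $\ell(v|G_2)>\delta$, and *light* otherwise. Select every heavy user up to position $n^+$. Let $Z$ be $G_2$ plus their information matrix. Denote the light vectors by $z_1,z_2,\dots$ in order of arrival, and let $a$ be the number of them up to position $n^+$.
5. *Hedge*, only if $w\le1/(\alpha d)$. When $z_t$ arrives at a position in $(n^+-s,n^+]$, find weights $y\in[0,1/(\alpha d)]^t$ on $z_1,\dots,z_t$ that maximize
$$\ln\det(G_2+X(y))-\frac d{B'}\sum_uy_u,$$
with the determinant taken on the range of $G_2$. Select $z_t$ with probability $(t/s)y_t$.
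6. *Replicate.* When $z_t$ arrives after position $n^+$, find weights $x$ on $z_1,\dots,z_t$ that attain
$$\varphi_t=\max\Big\{\varphi\Big(Z+\frac atX(x)\Big):\ x\in[0,1]^t,\ \sum_ux_u\le\frac{Bt}a\Big\}.\tag{4}$$
Select $z_t$ with probability $(B'/B)x_t$.

Ties are broken so that the weights depend on the set of the first $t$ light users, and not on their order. Apart from linear algebra, the algorithm only solves $O(N)$ convex programs, which we treat as solved exactly. We can now state the main theorem.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $\alpha$ and $C$ with the following property. Let $d\ge C$ and*
$$B\ge(1+\varepsilon)\,d\ln(1/\eta)+Cd .$$
*Then on every pool, with probability at least $1-\varepsilon$, Algorithm 1 returns a set $S$ with*
$$f(X_S)\le\frac{1+\varepsilon}{\eta}\,\mathrm{OPT}.$$

### 3.3 Analysis

Take $C=\alpha^{-20}$. The probability in Step 5 is then at most $2\alpha^{16}$. In this subsection and in the proofs of its lemmas, $o(1)$ tends to zero with $\alpha$, uniformly in the pool and in $d,B,n,N$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We analyze the algorithm without its stopping rule, and show that w.h.p. it stays within the budget.

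We need four lemmas. The first says that the users rejected during screening are not missed.

**Lemma 4.** *W.h.p. there is a set $T'$ of at most $B$ users at positions in $(n_2,n^+]$ with $f(G_2+X_{T'})\le(1+o(1))\mathrm{OPT}$.*

Call a user after position $n_0$ an *outlier* if $\ell(v|R)>1$, where $R$ comes from Lemma 2. Let $A$ be the information matrix of all outliers that arrive in Step 2. Put
$$L=\frac B{d\eta},\qquad m=h(A,L^3R)\in[0,d].$$
Informally, $m$ is the number of directions in which Step 2 meets exceptionally informative users. Screening is expensive only in these directions.

**Lemma 5.** *W.h.p. the following hold.*

*(a) There are at most $d/(\alpha^3\eta)$ outliers.*

*(b) Steps 1–4 select at most $m\ln(1/\eta)+o(B)$ users.*

*(c) Heavy users occupy an $o(1)$ fraction of each of the intervals $(n_2,n^+]$, $(n^+-s,n^+]$ and $(n^+,N]$.*

Let $b$ be the total number of light users, and let $a_-$ be the number of them up to position $n^+-s$. Condition on the first $n_2$ users, and on the identities and positions of the heavy users. This fixes $Z,m,a_-,a,b$ and the events of Lemma 5, which we assume to hold. The light users remain uniformly ordered, and
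$$a=(1+o(1))n,\qquad a-a_-=(1-o(1))s,\qquad b-a=(1-o(1))wn.\tag{5}$$
Define $\varphi_t$ by (4) for all $a_-\le t\le b$. The value $\varphi_b$ is now deterministic.

**Lemma 6.** *If $Z\succ0$, then under this conditioning, w.h.p. $\varphi_a\le(1+o(1))\varphi_b$ and $\min_{a_-\le t\le b}\varphi_t\ge(1-o(1))\varphi_b$.*

The last lemma says that small random increments deliver the precision of their conditional means. It loses no factor $\log d$.

**Lemma 7.** *Let $H_0\succ0$ and $\theta>0$ be fixed. Let $D_1,D_2,\dots$ be a finite adapted sequence with $0\preceq D_i\preceq\kappa H_0$, and let $\bar D_i$ be the mean of $D_i$ given the past. Then*
$$\Pr\Big[\sum_i\varphi(\bar D_i)\ge\theta\ \text{ and }\ \varphi\Big(H_0+\sum_iD_i\Big)<\frac{1-\alpha}{1+\kappa}\,\theta\Big]\le e^{-\alpha^2/(2\kappa)}.$$

**Proof of Theorem 3.** The indicator of the light users of $T'$ is feasible in (4) for $t=a$, and the heavy users of $T'$ are counted in $Z$. Thus Lemma 4 gives, w.h.p.,
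$$\varphi_a\ge(1-o(1))/\mathrm{OPT}.\tag{6}$$
All light vectors lie in the range of $Z$. If $Z$ is singular, (6) forces $\mathrm{OPT}=\infty$ and there is nothing to prove. So we condition as above and assume $Z\succ0$.

Reveal the light users and the algorithm's coins backwards, from $t=b$ down. Just before $z_t$ is revealed, the set of the first $t$ light users is known, and so are the weights used at that step. The user $z_t$ is uniform in this set. Let $\Xi_t=z_tz_t^\top$ if $z_t$ is selected, and $\Xi_t=0$ otherwise. The conditional mean of $\Xi_t$ is $X(y)/s$ at a hedging step, and $B'X(x)/(Bt)$ at a replication step.

At a hedging step write $Y=X(y)$. The optimality conditions are
$$y_u>0\ \Rightarrow\ \ell(z_u|G_2+Y)\ge\frac d{B'},\qquad\quad y_u<\frac1{\alpha d}\ \Rightarrow\ \ell(z_u|G_2+Y)\le\frac d{B'}.\tag{7}$$

*Accuracy.* Consider a hedging step, and let $x$ attain $\varphi_t$. Its total weight is at most $B$, since $t\le a$. The users with $y_u=1/(\alpha d)$ contribute at most $\alpha dY$ to $X(x)$. By (7), the others contribute at most $(dB/B')(G_2+Y)$. Since $G_2\preceq Z$ and $a/t=1+o(1)$, we get
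$$Z+\frac atX(x)\preceq(1+o(1))\frac{dB}{B'}(Z+Y).$$
Put $D_t=\Xi_t+Z/s$. Its conditional mean is $(Z+Y)/s$, so
$$\varphi(\bar D_t)\ge(1-o(1))\frac{B'}{B}\cdot\frac{\varphi_t}{ds}.$$
At a replication step put $D_t=\Xi_t+B'Z/(Ba)$. Then
$$\varphi(\bar D_t)=\frac{B'}B\cdot\frac{\varphi_t}a .$$

Sum these bounds using (5) and Lemma 6. Up to a factor $(1-o(1))\varphi_bB'/B$, replication contributes $w$, and hedging contributes $1/d$ when it is used. When it is not used, $w\ge(1-\alpha)\eta$. Hence, w.h.p.,
$$\sum_t\varphi(\bar D_t)\ge(1-o(1))\frac{B'}B\,\eta\,\varphi_b .$$
Every $D_t$ is at most $2\delta Z$. Apply Lemma 7 in the backward order, with $H_0=\alpha Z$ and $\kappa=2\alpha^3$. It shows that w.h.p. the same lower bound holds for $\varphi(\alpha Z+\sum_tD_t)$.

The total coefficient of $Z$ in this matrix is at most $\alpha+(1+o(1))w$ without hedging. Hedging adds at most $1$, and is used only when $w=o(1)$. In both cases the coefficient is at most $1+o(1)$. Since $X_S=Z+\sum_t\Xi_t$, Lemma 6 and (6) give
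$$\varphi(X_S)\ge(1-o(1))\frac{B'}B\cdot\frac\eta{\mathrm{OPT}}.$$
For small $\alpha$ this is the claimed accuracy.

*Budget.* The main point is that hedging costs almost nothing in the $m$ directions for which screening has paid.

Consider a hedging step, so that $d\eta\le2/\alpha$ and therefore $L\ge d/\alpha^2$. By (7) and (2), $\sum_uy_u\le B'$. By Lemma 5(a), the outliers carry total weight at most $1/(\alpha^4\eta)\le d/\alpha^4=o(B)$.

Let $Y'$ be the part of $Y$ that comes from the non-outliers. Then $Y'\preceq BR$. Every user of Step 2 has leverage at most $1/\alpha$ with respect to $G_2$, so $A\preceq\Lambda G_2$ for $\Lambda=d/(\alpha^4\eta)$. Also $\Lambda B=Ld^2/\alpha^4\le L^3$. Using (7) and (2), we obtain
$$\frac d{B'}\sum_{u\text{ not an outlier}}y_u\ \le\ h(Y',G_2)\ =\ h(\Lambda Y',\Lambda G_2)\ \le\ h(L^3R,A)\ \le\ d-m.$$

There are at most $s$ hedging steps, so their conditional selection probabilities sum to at most $(1-m/d)B'+o(B)$. Those of the replication steps sum to at most $(b-a)B'/a\le wB'+o(B)$. The actual number of selections differs from the sum of these probabilities by a martingale of variance $O(B)$. This difference is $o(B)$ w.h.p.

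It remains to add the $m\ln(1/\eta)+o(B)$ selections of Lemma 5(b). Note that $m\ln(1/\eta)\le(m/d)B'$.

- If $w<\alpha$, replication costs $o(B)$. Screening and hedging together cost at most $B'+o(B)$.
- If $w\ge\alpha$, there is no hedging. Screening costs at most $d\ln(1/\alpha)+o(B)=o(B)$, and replication costs at most $B'+o(B)$.

In both cases fewer than $B$ users are selected once $\alpha$ is small. ∎

## 4 Lower Bounds

Each lower bound uses a random pool. By averaging, every algorithm then fails with the same probability on some fixed pool. We pad the pools with zero vectors to size $N$.

### 4.1 Hiding the Objective

Write $\mathbb R^d=\mathbb R^p\times\mathbb R^K$, and let $\beta(z)=(1,z,\dots,z^{p-1})$. Fix $0\le q<p$, and *secrets* $\sigma_0,\dots,\sigma_q\in\mathbb R^K$ taken from a bounded set. Let $P_0$ be the vector-valued polynomial of degree at most $q$ with $P_0(-k)=\sigma_k$. Put
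$$P(z)=P_0(z)+E(z)\prod_{k=0}^q(z+k),$$
where $E$ has degree less than $p-q-1$ and independent coefficients that are uniform in $[-\rho,\rho]^K$. The pool contains three kinds of users:

- *shares* $\Lambda(\beta(i),P(i))$, for $i=1,2,\dots$;
- *anchors* $\Lambda(\beta(-k),0)$, for $k=1,\dots,q$;
- *plain users* $(0,\sqrt x\,e_j)$, of *type* $j\le K$ and *weight* $x>0$.

Here $\rho$ and $\Lambda$ are large numbers. The *target* is $\psi=(\beta(0),0)$. Let $W_j(S)$ be the total weight of type $j$ in $S$. For $\sigma$ in the affine space $\Sigma=\sigma_0+\operatorname{span}(\sigma_1,\dots,\sigma_q)$, put
$$\Psi(\sigma,S)=\sum_j\frac{\sigma(j)^2}{W_j(S)},\qquad\text{with }0/0=0.$$

**Lemma 8.**

*(a) Every set $S$ satisfies $\ell(\psi|X_S)\ge\inf_{\sigma\in\Sigma}\Psi(\sigma,S)$.*

*(b) If $S$ contains $p$ distinct shares and every anchor, and $\sigma=\sigma_0+\sum_k\gamma_k\sigma_k$, then $\ell(\psi|X_S)\le\Psi(\sigma,S)+O(\Lambda^{-2})$. The constant depends only on $p$, $\gamma$ and the indices of the shares.*

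*(c) As $\rho\to\infty$, the joint law of any $p-q-1$ shares approaches, in total variation, a law that does not depend on the secrets.*

**Proof.** The number $\ell(\psi|X_S)$ is the least squared norm of a coefficient vector that expresses $\psi$ by the vectors of $S$. Now $P(z)$ is a linear function of $\beta(z)$, and this linear map sends $\beta(-k)$ to $\sigma_k$. Hence, in any such expression, the shares and anchors sum to $(\beta(0),\sigma)$ for some $\sigma\in\Sigma$. The plain users must sum to $(0,-\sigma)$, and the least cost of this is $\Psi(\sigma,S)$. This proves (a).

In (b), the vectors $\beta(i)$ of the $p$ shares form a basis. So $(\beta(0),\sigma)$ is a combination of shares and anchors with coefficients $O(1/\Lambda)$.

For (c), the values of $E(z)\prod_k(z+k)$ at $p-q-1$ positive integers are an invertible linear image of the coefficients of $E$. Changing the secrets therefore amounts to a bounded shift of a uniform vector in a growing cube. ∎

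To pass to the trace, multiply all vectors by the fixed matrix $(\psi\psi^\top+\zeta I)^{-1/2}$. The error of $S$ becomes $\ell(\psi|X_S)+\zeta\operatorname{tr}(X_S^{-1})$, written in the old coordinates. The offline solutions below span $\mathbb R^d$ and range over a compact family, so for them the second term vanishes uniformly as $\zeta\to0$.

We choose $\rho$ large, then $\Lambda$ large, then $\zeta$ small. Lemma 8(a) then bounds the error of every set from below. Lemma 8(b) bounds the error of our offline solutions from above, up to an arbitrarily small additive term.

### 4.2 The Ratio Is Optimal

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $d\ge C$, $B\ge Cd$ and $N\ge3dB$. Then for every online algorithm there is a pool on which, with probability at least $c$,*
$$f(X_S)>\frac{1-\varepsilon}\eta\,\mathrm{OPT}.$$

**Proof.** It suffices to prove this for small $\varepsilon$, with $1-O(\varepsilon)$ in place of $1-\varepsilon$. We use $p'=\lfloor\varepsilon d\rfloor$ shares. Let $n'=n-\lceil\varepsilon\eta n\rceil$.

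*Timing the secret.* We first choose $p\le p'$ so that the $p$-th share to arrive lands in $(n',n]$ with probability at least some $c_0(\varepsilon)>0$. Let $H$ and $H'$ count the shares after positions $n$ and $n'$. For integers $g\ge0$, put $\pi_g=\Pr[H\le g<H']$. Then
$$\sum_g\pi_g=\mathbb E[H'-H]=:\mu\ge\varepsilon^2/3,\qquad \mathbb EH'=:\nu\le(1+1/\varepsilon)\mu .$$
Since $H'$ is hypergeometric, $\sum_gg\pi_g\le\mathbb E[H'^2]\le\nu^2+\nu$. At least half of the mass $\mu$ therefore lies on $g\le2(\nu^2+\nu)/\mu=O_\varepsilon(\mu)$. So some $\pi_g$ is at least $c_0(\varepsilon)$, and we take $p=p'-g$.

*The pool.* Let $q=0$, $K=d-p$ and $\sigma_0=e_J$, with $J$ uniform in $\{1,\dots,K\}$. Include $\lceil(1+w)B\rceil$ plain users of weight $1$ of each type. By Lemma 8(a), the error of $S$ is at least $1/W_J(S)$.

The following three events hold with probability tending to $1$ as $C\to\infty$:

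- every type appears among the first $n$ users;
- at least $(1-\varepsilon)B$ users of type $J$ appear among them;
- at most $(w+2\varepsilon\eta)B$ users of type $J$ arrive after position $n'$.

The first fails with probability at most $d2^{-B}$. The other two follow from Chebyshev's inequality, as $\eta B\ge C$.

*Offline.* Suppose that these events hold and that the $p$-th share lands in $(n',n]$. Take $p$ shares, $\lfloor(1-\varepsilon)B\rfloor$ users of type $J$, and one user of each other type. This set is feasible and spans $\mathbb R^d$. Hence $\mathrm{OPT}\le(1+O(\varepsilon))/B$.

*Online.* Fix any arrival order in which the $p$-th share comes after $n'$. The order is independent of $J$. By Lemma 8(c), so are the decisions up to position $n'$, apart from an arbitrarily small error in total variation. These decisions select at most $B/K$ users of type $J$ in expectation. By Markov's inequality they select at most $(1+\varepsilon)B/K$ with probability at least $\varepsilon/(1+\varepsilon)$.

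For large $C$, all the events above hold together with probability at least $c_0\varepsilon/4$. In that case
$$W_J(S)\le\min\Big\{B,\ \frac{(1+\varepsilon)B}K+(w+2\varepsilon\eta)B\Big\}\le(1+O(\varepsilon))\,\eta B,$$
which gives the claim. ∎

### 4.3 The Budget Is Optimal

**Theorem 10.** *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $N\ge2d^4$ and*
$$d\le B\le(1-\varepsilon)\,d\ln(1/\eta)-Cd .$$
*Then for every online algorithm and every $r<\infty$ there is a pool on which $f(X_S)>r\cdot\mathrm{OPT}$ with probability at least $1-\varepsilon$.*

**Proof.** Put $l=\ln(1/\eta)$. The hypothesis gives $l\ge C$, so $w\le e^{-C}$ and $d\ge e^C$. In this proof, $o(1)$ and "w.h.p." refer to $C\to\infty$.

*The pool.* Let
$$p=\lfloor\varepsilon d/2\rfloor,\qquad K=d-p,\qquad q=\lceil\eta dl\rceil,\qquad Q=d^3 .$$
Then $q\to\infty$ and $q=o(d)$. Include $2p$ shares and $Q$ copies of each anchor.

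For each type $j$, independently, draw $\theta_j$ uniformly from $[1,2]$, and then draw $Q$ independent *exponents* uniformly from $[0,\theta_j]$. An exponent $U$ gives a plain user of weight $\Theta^U$, where $\Theta$ is a large number fixed before $\rho$. The user of largest weight $x_j^*$ is the *champion* of type $j$.

The secrets are $\sigma_k(j)=j^k\sqrt{x_j^*}$. Thus $\Sigma$ consists of the vectors $\big(g(j)\sqrt{x_j^*}\big)_j$, where $g$ is a polynomial of degree at most $q$ with $g(0)=1$.

*The optimum is bounded.* In expectation, at most $wK=o(q)$ champions arrive after position $n$. So w.h.p. the first $n$ users include $p$ shares, every anchor, and the champions of all types outside some set $J_0$ of size $q$.

These $d$ vectors form a basis. Indeed, their span contains $(0,\sigma_1),\dots,(0,\sigma_q)$, and the matrix $(j^k)_{j\in J_0,\,1\le k\le q}$ is nonsingular. Lemma 8(b) with $g(z)=\prod_{j\in J_0}(1-z/j)$ now bounds $\mathrm{OPT}$ by a function of $d$ alone.

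*Missing $q+1$ champions is fatal.* W.h.p. any two exponents of the same type differ by at least $d^{-8}$. If $S$ misses the champion of type $j$, then $W_j(S)\le Q\,\Theta^{-d^{-8}}x_j^*$. By Lagrange interpolation at $0$, the sum of $g(j)^2$ over any $q+1$ types is at least a positive function of $d$. By Lemma 8(a), for large $\Theta$, a set that misses $q+1$ champions has error above $r\cdot\mathrm{OPT}$.

*Many records are rejected.* Fix the arrival order, with the exponents not yet drawn. W.h.p. the first $N/8$ positions contain at least $Q/10$ users of each type, and at most $p/2\le p-q-1$ shares. We consider only these positions. By Lemma 8(c), we may replace their shares by vectors independent of the exponents. The types are then conditionally independent, given the algorithm's history at any time.

Call the $k$-th user of a type a *record* if its exponent exceeds all earlier ones of that type and
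$$k_0:=\lceil\eta lQ\rceil+1\le k\le Q/10 .$$
These events are independent, with probabilities $1/k$. So w.h.p. there are $(1-o(1))Kl$ records. All of them have exponent at least $1$, except with probability at most $K\int_1^2\theta^{-k_0}d\theta=o(1)$. Since $B\le(1-\varepsilon)dl$, the algorithm w.h.p. rejects at least $\varepsilon dl/3$ records with exponent at least $1$.

Consider such a record at the time it arrives, with index $k$ and exponent $U$. The posterior density of $\theta_j$ is proportional to $\theta^{-k}$ on $[U,2]$. The record is therefore the champion with conditional probability
$$\frac{\int_U^2\theta^{-k}(U/\theta)^{Q-k}d\theta}{\int_U^2\theta^{-k}d\theta}=\frac{k-1}{Q-1}\cdot\frac{1-(U/2)^{Q-1}}{1-(U/2)^{k-1}}\ \ge\ \eta l .$$
Over the rejected records, these probabilities w.h.p. sum to at least $\varepsilon\eta dl^2/3\ge4q$.

*Many champions are rejected.* Let $I_t$ indicate that the user at position $t$ is a champion, and let $\pi_t$ be its conditional mean on arrival. Let $\chi_t=1$ if this user is a rejected record and $\sum_{t'<t}\chi_{t'}\pi_{t'}<4q$, and $\chi_t=0$ otherwise.

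The variables $\chi_t(I_t-\pi_t)$ are orthogonal. To see this, take $t'<t$ and condition on the history through position $t$, with $\chi_{t'}=\chi_t=1$. If the two types differ, $I_{t'}$ and $I_t$ are conditionally independent. If they agree, $I_{t'}=0$ is already known. In both cases the product has conditional mean zero. Hence
$$\mathbb E\Big(\sum_t\chi_t(I_t-\pi_t)\Big)^2\le\mathbb E\sum_t\chi_t\pi_t\le4q+1 .$$
W.h.p. $\sum_t\chi_t\pi_t\ge4q$. By Chebyshev's inequality, w.h.p. $\sum_t\chi_tI_t\ge2q\ge q+1$. ∎

## 5 Conclusions and Future Work

We determined the cost of recruiting raters online from an arbitrary pool in random order. The publisher can secure a share $\eta=\min\{1,w+1/d\}$ of the offline precision and no more. She needs a budget of about $d\ln(1/\eta)$ to secure any share at all.

The results are worst-case and asymptotic in $d$. We have not optimized the constants or tested the algorithm on rating data. The hard pools contain users of very different reliability, so better guarantees may hold when variances and latent vectors are comparable, or when arrivals follow a known distribution. The online version with several new items, also raised in [3], remains open.

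## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) Add $\zeta I$ to the starting matrix, with $\zeta>0$ so small that no decision changes. Alongside the running matrix $G$, maintain a matrix $F$. It starts at $G+R$, and it receives $vv^\top$ whenever $v$ is marked or selected. Then $F\succeq G$ always. So $\Phi=\ln\det F-\ln\det G$ is nonnegative, and it starts at a value of at most $\Delta(R|G)$.

Put $c=(1+1/\lambda)\ln(1+\lambda)\ge\max\{1,\ln(1+\lambda)\}$. Consider a vector $v$ that is added to $F$. Before the update, let $x=\ell(v|F)$ and $g=\ell(v|G)\ge x$. Put $\tau=x/(1+x)$, which is the leverage of $v$ in the updated $F$. Thus $\tau\le\tau_i$ if $v=u_i$, and $\tau\le\kappa$ if $v$ is unmarked.

Since $(1+1/x)\ln(1+x)$ is increasing, $\ln(1+x)\le c\tau$ whenever $x\le\lambda$. If $v$ is rejected, then $x\le\lambda$, so $\Phi$ grows by at most $c\tau$. If $v$ is selected, $\Phi$ changes by
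$$\ln(1+x)-\ln(1+g)\le c\tau-\ln(1+\lambda).$$
For $x\le\lambda$ this follows from $g>\lambda$. For $x>\lambda$ the left side is nonpositive and the right side is nonnegative.

Summing gives $k\ln(1+\lambda)\le\Delta(R|G)+c(\sum_i\tau_i+\kappa k)$. Divide by $c$.

(b) Reveal the marked vectors backwards. Given the set of the first $i$, by (2) the mean of $\tau_i$ is $h(\sum_{j\le i}u_ju_j^\top,R)/i\le\min\{1,m/i\}$. These means sum to at most $\nu$. Let $\xi$ be the sum of the martingale differences. As $0\le\tau_i\le1$, each conditional variance is at most the conditional mean, so $\mathbb E\xi^2\le\nu$. ∎

### A.2 Proof of Lemma 2

*John matrices.* For a finite family of vectors in $\mathbb R^r$, maximize $\ln\det X(x)-\sum_ux_u$ over $x\ge0$, with the determinant taken on their span. Call the optimal $X=X(x)$ the *John matrix*; it is zero if the span is trivial. The optimality conditions give $\ell(v_u|X)\le1$, with equality when $x_u>0$. Hence $\sum_ux_u\le r$.

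Let $X$ be the John matrix of the first $b$ among $b+1$ exchangeable vectors, and let $v$ be the last one. We claim that
$$\Pr[\ell(v|X)>5]\le\frac{2r}{b+1}.\tag{8}$$
Take optimal weights for all $b+1$ vectors, chosen independently of their order. Suppose that $v$ has weight at most $1/2$. Deleting it then preserves the span and lowers the optimum by at most $\ln2$. On the other hand, adding $vv^\top$ to $X$ changes the objective by $\ln(1+\ell(v|X))-1$. Thus $\ell(v|X)\le2e-1<5$. At most $2r$ weights exceed $1/2$, which proves (8).

*The procedure.* Round $j=1,2,\dots$ starts with a linear surjection $\pi_j:\mathbb R^d\to\mathbb R^{r_j}$ and a set $U_j\subseteq\mathbb R^d$ of *surviving* vectors. Initially $\pi_1$ is the identity and $U_1=\mathbb R^d$. In round $j$, a user $v$ is represented by $\bar v=\pi_jv$ if $v\in U_j$, and by $\bar v=0$ otherwise.

The round uses two fresh blocks of $b_j=\lfloor n_0(3/4)^j/6\rfloor$ positions each. In total, at most $n_0$ positions are used.

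1. Reject the first block, and compute the John matrix $X$ of its representatives.
2. Run $\mathrm{Greedy}(1)$ from $X/12$ on the representatives of the second block, and select the corresponding users. Let $k^{(j)}$ be their number, and let $Y$ be the sum of $\bar v\bar v^\top$ over them.
3. Choose coordinates on $\mathbb R^{r_j}$ in which $X$ and $Y$ are both diagonal and $X_{ii}\in\{0,1\}$. This is possible for any two positive semidefinite matrices. Call coordinate $i$ *null* if $X_{ii}=0$, *good* if $X_{ii}=1$ and $Y_{ii}\ge1/12$, and *bad* otherwise.
4. Let $\pi_{j+1}v$ consist of the bad coordinates of $\pi_jv$. Let $U_{j+1}=\{v\in U_j:\ell(\pi_jv|X)\le5\}$.

Stop when there are no bad coordinates, and reject any unused positions up to $n_0$. This happens at the latest when $b_j=0$.

*The dimension shrinks.* Condition on the earlier rounds. Every representative in the second block satisfies $\bar v\bar v^\top\preceq X/12+Y$. Its bad part therefore has squared norm at most $1/6$.

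Let $X'$ be the John matrix of the second block. Its principal submatrix on the bad coordinates has trace at most $r_j/6$, and hence at most $r_j/6$ eigenvalues that are at least $1$. The corresponding submatrix of $X$ is the identity. So $X-X'$ has at least $r_{j+1}-r_j/6$ positive eigenvalues.

The number of positive eigenvalues does not depend on the coordinates. Since the two blocks are exchangeable, its mean is at most $r_j/2$. Thus $r_{j+1}$ has conditional mean at most $2r_j/3$, and
$$\mathbb E\,r_j\le d\,(2/3)^{j-1}.$$

*Few users are selected.* Apply Lemma 1(a) in dimension $r_j$, with reference $20X$ and $\kappa=1/4$, marking the representatives with $\ell(\bar v|X)>5$. By (8), at most $2r_j$ are marked in conditional expectation. The volume gap is at most $r_j\ln241$. Hence $\mathbb E k^{(j)}=O(\mathbb E r_j)$, and $\mathbb Ek_0=O(d)$.

*Most users survive.* We have $b_j+1\ge(n_0+1)(3/4)^j/12$. By (8), a user after position $n_0$ fails to survive all rounds with probability at most
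$$\sum_j\frac{2\,\mathbb Er_j}{b_j+1}=O\Big(\frac d{n_0+1}\Big).$$

*The reference matrix.* The good and null coordinates of all rounds together form a coordinate system on $\mathbb R^d$. Let $V$ be the subspace on which all null coordinates vanish. In this system, let $R$ be diagonal, with entry $5\cdot2^j$ on the good coordinates of round $j$ and $0$ on the null coordinates.

If $v\in U_{j+1}$, then its null coordinates of round $j$ vanish, and its good coordinates of round $j$ have squared norm at most $5$. So a vector that survives all rounds satisfies $\ell(v|R)\le\sum_j2^{-j}\le1$.

*The volume gap.* Let $F_j$ be the matrix whose columns are the users selected in round $j$. They all lie in $U_j$. Since $Y$ is diagonal, the rows $a_i^\top$ of $\pi_jF_j$ are orthogonal, and $\|a_i\|^2=Y_{ii}$. For each good $i$, put $\tilde e_i=F_ja_i/\|a_i\|^2$. Then
$$\pi_j\tilde e_i=e_i,\qquad G^{(j)}:=\frac1{12}\sum_{i\text{ good}}\tilde e_i\tilde e_i^\top\preceq F_jF_j^\top.$$

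Each $\tilde e_i$ lies in $V$. Its coordinates form a standard unit vector in its own round, and vanish in all later rounds. These vectors, taken over all rounds, thus form a triangular basis of $V$ with unit diagonal. Hence $G'=\sum_jG^{(j)}\preceq G_0$ has determinant $12^{-\dim V}$ on $V$.

In $\operatorname{tr}(R^{-1}G^{(j)})$, the coordinates of earlier rounds contribute at most $k^{(j)}$, because the selected users lie in $U_j$. The coordinates of round $j$ contribute at most $r_j$. Working on $V$, we conclude that
$$\Delta(R|G_0)\le\ln\frac{\det(R+G')}{\det G'}\le\ln\det R+\operatorname{tr}(R^{-1}G')+d\ln12=O\Big(\sum_j\big(j\,r_j+k^{(j)}\big)\Big).$$
The mean of the right side is $O(d)$. ∎

### A.3 Proof of Lemma 4

Let $T$ be an optimal set of at most $B$ users at positions in $(n_0,n^+]$, chosen as a function of the set of users at these positions. We first show that $f(X_T)\le\mathrm{OPT}/(1-\alpha)$ with probability at least $1-\alpha$.

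Suppose that $w\ge1/d$. Split $(n,n^+]$ into $1/\alpha$ blocks of length $n_0$. Given the users in $(n_0,n]$, these blocks and the initial block $[1,n_0]$ are exchangeable. Score each block by the optimum over its union with $(n_0,n]$. The initial block has score $\mathrm{OPT}$, and it is strictly best with probability at most $\alpha$. Otherwise $f(X_T)\le\mathrm{OPT}$.

Suppose that $w<1/d$, so that $n_0/n\le\alpha^2/d$. Condition on the set of the first $n$ users, and fix a set $T^*$ attaining $\mathrm{OPT}$, which we may assume finite. The leverages $\ell(v|X_{T^*})$ of its members sum to $d$. Those among the first $n_0$ arrivals have expected sum at most $\alpha^2$. With probability at least $1-\alpha$ their sum is at most $\alpha$. The remaining members then have information matrix at least $(1-\alpha)X_{T^*}$, as required.

Now condition on the first $n_0$ users and on the set of users in $(n_0,n^+]$, and assume $f(X_T)<\infty$. For $n_0\le t\le n_2$, let $T_t$ be the members of $T$ after position $t$. Let $H_t$ be $X_{T_t}$ plus the information matrix of the users selected so far. Then $H_{n_0}\succeq X_T$.

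The matrix $H_t$ decreases only when a member $v$ of $T$ is rejected. In that case $H_t=H_{t-1}-vv^\top$ and $\ell(v|H_t)\le1/\alpha$. The Sherman–Morrison formula gives
$$f(H_t)-f(H_{t-1})=\big(1+\ell(v|H_t)\big)\,v^\top H_{t-1}^{-2}v\le\frac2\alpha\,v^\top H_{t-1}^{-2}v .$$
The terms $v^\top H_{t-1}^{-2}v$, for $v\in T_{t-1}$, sum to at most $f(H_{t-1})$. The next user is uniform among at least $n/2$ candidates. So the positive part of the increment has conditional mean at most $4f(H_{t-1})/(\alpha n)$.

Over the $2s$ steps, the positive parts have expected sum at most
$$\Big(\big(1+\tfrac4{\alpha n}\big)^{2s}-1\Big)f(X_T)=O(\alpha^2)f(X_T).$$
By Markov's inequality, w.h.p. $f(H_{n_2})\le(1+\alpha)f(X_T)$. Take $T'=T_{n_2}$. ∎

### A.4 Proof of Lemma 5

By Lemma 2, the expected number of outliers is $O(d/(\alpha^2\eta))$. Markov's inequality gives (a). It also shows that $k_0$ and $\Delta(R|G_0)$ are $o(B)$ w.h.p.

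Let $k_1$ count the selections of Step 2. Apply Lemma 1 with reference $L^3R$ and $\kappa=L^{-3}$, marking the outliers. Part (b) applies after conditioning on the first $n_0$ users and on the set of users of this step. Since $d\ln L=d\ln(B/d)+d\ln(1/\eta)\le2B$, we get
$$(1-o(1))\,k_1\le\sum_i\tau_i+\frac{\Delta(R|G_0)+6B}{\ln(1+1/\alpha)}.$$
Under (a) of the present lemma, $\nu\le m\ln(1/\eta)+O(d\ln(1/\alpha))=m\ln(1/\eta)+o(B)$. This is $O(B)$. By Chebyshev's inequality, w.h.p.
$$k_1\le m\ln(1/\eta)+o(B).$$
Taking expectations instead, and using Jensen's inequality for the logarithm, gives $\mathbb Ek_1=O(B)$.

Let $k_2$ count the selections of Step 3. Mark the users of this step with $\ell(v|G_1)>1/\alpha$. By (3), their expected number is at most $\mathbb Ek_1$. Apply Lemma 1 with reference $4\alpha^{-5}G_1$ and $\kappa=\delta/4$. With Jensen's inequality and $B/d\ge\alpha^{-20}$, it gives
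$$\mathbb Ek_2\le\frac{4d}\delta\Big(1+\ln\Big(1+\frac{\mathbb Ek_1}d\Big)+\ln(1+4\alpha^{-5})\Big)=O\Big(\alpha^{-4}d\ln\frac Bd\Big)=O(\alpha^{15}B).$$

By (3) again, each position after $n_2$ holds a heavy user with probability $O(\alpha^{12}B/n)$. The expected number of heavy users is therefore $O(\alpha^{12}B)$. As $B\le n$, their expected fraction in any fixed interval is $O(\alpha^{12})$. Markov's inequality now gives (b) and (c). ∎

### A.5 Proof of Lemma 6

We first show that $\varphi_b,\varphi_{b-1},\dots,\varphi_{a_-}$ is a supermartingale in the backward order. Given the set of the first $t$ light users, let $x^{(u)}$ be optimal in (4) after user $u$ is removed. The weights $x=\sum_ux^{(u)}/(t-1)$ are feasible at time $t$, and
$$\frac atX(x)=\frac1t\sum_u\frac a{t-1}X(x^{(u)}).$$
By concavity, $\varphi_t$ is at least the conditional mean of $\varphi_{t-1}$.

Next we bound the last term of this sequence from below. Let $t=a_-$, and let $x$ attain $\varphi_b$. Put $A_u=(a/t)x_uz_uz_u^\top\preceq2\delta Z$. Let $H$ be $Z$ plus the sum of $A_u$ over the first $t$ light users. Its mean $\bar H$ satisfies $\varphi(\bar H)=\varphi_b$. We use the identity
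$$H^{-1}=2\bar H^{-1}-\bar H^{-1}H\bar H^{-1}+\bar H^{-1}(H-\bar H)H^{-1}(H-\bar H)\bar H^{-1}.$$
We have $H^{-1}\preceq Z^{-1}$ and $A_uZ^{-1}A_u\preceq2\delta A_u$. Also, a sum sampled without replacement has at most the variance of one sampled with replacement. Therefore
$$\mathbb Ef(H)-f(\bar H)\le\mathbb E\|Z^{-1/2}(H-\bar H)\bar H^{-1}\|_F^2\le\frac tb\sum_u\|Z^{-1/2}A_u\bar H^{-1}\|_F^2\le2\delta f(\bar H).$$

The ratio $\rho=\varphi(H)/\varphi_b$ thus satisfies $\mathbb E[1/\rho]\le1+2\delta$. By concavity, $\mathbb E\rho\le1$. So the nonnegative variable $\rho+1/\rho-2$ has mean at most $2\delta$, and $\rho=1+o(1)$ w.h.p.

The total weight of $x$ on the first $t$ users has mean at most $Bt/a$ and variance at most $B$. W.h.p., scaling these weights by $1-o(1)$ makes them feasible in (4). Hence $\varphi_{a_-}\ge(1-o(1))\varphi_b$ w.h.p., and
$$\mathbb E(\varphi_b-\varphi_{a_-})^+=o(\varphi_b).$$

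Finally, $(\varphi_b-\varphi_t)^+$ is a submartingale in the backward order. Doob's maximal inequality gives the lower bound on all $\varphi_t$ at once. Since $\mathbb E\varphi_a\le\varphi_b$, we also have $\mathbb E(\varphi_a-\varphi_b)^+\le\mathbb E(\varphi_b-\varphi_a)^+=o(\varphi_b)$. Markov's inequality gives the upper bound on $\varphi_a$. ∎

### A.6 Proof of Lemma 7

Put $H_i=H_0+D_1+\dots+D_i$ and $g_i=\varphi(H_{i-1})^2\operatorname{tr}(H_{i-1}^{-2}D_i)$. Since $D_i\preceq\kappa H_{i-1}$, we have $0\le g_i\le\kappa\varphi(H_{i-1})$ and
$$H_i^{-1}\preceq H_{i-1}^{-1}-\frac{H_{i-1}^{-1}D_iH_{i-1}^{-1}}{1+\kappa}.$$
Taking traces and using the convexity of $1/x$ gives $\varphi(H_i)\ge\varphi(H_{i-1})+g_i/(1+\kappa)$. By (1), the conditional mean of $g_i$ is at least $\varphi(\bar D_i)$.

Let $\gamma_i=g_i/(\kappa\theta)$ if $\varphi(H_{i-1})\le\theta$, and $\gamma_i=0$ otherwise. Let $\bar\gamma_i$ be its conditional mean. As $\gamma_i\in[0,1]$, the process
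$$\exp\Big(\sum_{j\le i}\big((1-e^{-\alpha})\bar\gamma_j-\alpha\gamma_j\big)\Big)$$
is a supermartingale that starts at $1$.

On the event in the lemma, $\varphi(H_i)\le\theta$ for all $i$. Hence $\sum_i\bar\gamma_i\ge1/\kappa$ and $\sum_i\gamma_i\le(1-\alpha)/\kappa$. Since $1-e^{-\alpha}\ge\alpha-\alpha^2/2$, the supermartingale ends at a value of at least $e^{\alpha^2/(2\kappa)}$. Markov's inequality completes the proof. ∎
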